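# Concurrent Reinforcement Learning Without Burn-In: Minimax Regret from Randomly Selected Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that act for $T$ steps in copies of one unknown Markov decision process (MDP), with $S$ states and $A$ actions, and pool their data. Chen et al. (2022) stated total Bayesian regret bounds of $\tilde O(HS\sqrt{AnT})$ for episodes of length $H$ and $\tilde O(DS\sqrt{AnT})$ for average reward with diameter $D$. Sharper single-agent analyses attain the optimal leading terms. However, when one transition kernel governs all steps, they add a burn-in term that is quadratic in $S$ or superlinear in the horizon.

We remove this term in both settings. Our polynomial-time algorithms have regret $\tilde O(\sqrt{HSAnT}+nHSA)$ and $\tilde O(\sqrt{DSAnT}+nDS)$ on every MDP, and hence under every prior. For one agent, both are minimax optimal up to logarithms at every sample size. For teams, we prove that the second bound is also optimal in $n$ when $S\ge D$. The main tool is a decoupling inequality for models assembled from randomly selected streams of data.

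## 1 Introduction

In concurrent reinforcement learning, several agents explore the same environment at once and learn from one another's observations [2]. Servers in a recommendation system and robots in a fleet are typical examples. State spaces in such applications are large, so a guarantee is most useful if it takes effect before every transition probability can be estimated.

Chen et al. [1] analyzed concurrent Thompson sampling in an episodic and an average-reward setting. They stated the two bounds above for general priors, and bounds smaller by $\sqrt S$ for Dirichlet priors. An optimistic algorithm with regret $\tilde O(DS\sqrt{AnT})$ appears in [3]. Federated algorithms [4, 5] attain the optimal leading term for episodic MDPs whose kernels vary with the step.

The sharpest results concern one agent. Over $K$ episodes, Goo and Hong [6] bound the Bayesian regret of posterior sampling by $\tilde O(\sqrt{H^3SAK}+H^2S^2A)$ under any prior. In the model of [1], where all steps share one kernel, Zhang, Ji and Du [7] obtain $\tilde O(H\sqrt{SAK}+HS^2A)$. For average reward, the lower bound $\sqrt{DSAT}$ of [8] was matched for large $T$ in [9, 10]. Zamir, Zurek and Chen [11] reduced the additive term to $\mathrm{sp}(h^*)S^2A$ when the bias span $\mathrm{sp}(h^*)$ is known. The bounds of [7] and [11] become optimal only after $S^3A$ episodes and $\mathrm{sp}(h^*)S^3A$ steps. Model-free methods can have additive terms linear in $S$, at the price of high powers of the horizon [12].

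The closest work is by Zhang, Chen, Lee and Du [13], who removed the burn-in when each step has its own kernel. They take a union bound over all histories of rounded visit counts. Their argument needs the samples at one step to be independent of the value function at the next. This fails when the kernel is shared, as it is in both settings of [1].

### 1.1 Our Contributions

The table lists total regret up to logarithmic factors.

| Setting | Stated in [1], general prior | Earlier bound, $n=1$ | This paper |
|---|---|---|---|
| Finite horizon | $HS\sqrt{AnT}$ | $\sqrt{HSAT}+HS^2A$ [7] | $\sqrt{HSAnT}+nHSA$ |
| Infinite horizon | $DS\sqrt{AnT}$ | $\sqrt{DSAT}+DS^2A$, $D$ known [11] | $\sqrt{DSAnT}+nDS$, $D$ unknown |

Regret never exceeds $nT$, so for $n=1$ our bounds are $\tilde O(\sqrt{HSAT})$ and $\tilde O(\sqrt{DSAT})$ for all $T$. To our knowledge both are new. We also show that the term $nDS$ is necessary when $S\ge D$.

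Our algorithms are not exact posterior sampling. They replace the posterior draw by a random selection of data and add exploration bonuses.

We borrow the union bound over count histories from [13] and the leave-one-out treatment of a fixed point from [14, 15]. Random selection from a larger sample appears in [16], and holdout tests and description-length bounds in [17]. Our dyadic decomposition is related to the tree mechanism [18] and to variance-reduced value iteration [19]. Optimism over several sampled models is from [20], and span truncation from [21]. Lemma A.3 is a standard type of hypercontractive estimate [22].

The new ingredients are the decoupling inequality (Lemma A.4), the multiscale planner with its variance bound (Lemma B.1), and the action assignment that yields the term $nDS$.

## 2 Problem Formulation

A visit to a state-action pair $x=(s,a)$ produces a reward and a next state $(R,s')\in[0,1]\times\mathcal S$. This outcome is drawn afresh from an unknown law that depends only on $x$. The agents know $S,A,n,T$ and may share randomness.

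### 2.1 Finite-Horizon Episodic Setting

Each agent plays $K$ episodes of $H$ steps, so $T=KH$. Initial states are drawn from a distribution $\rho$, and data are pooled between episodes. Let $V_j^*(s)$ be the optimal expected reward with $j$ steps *remaining*. Then $V_j^*\le V_{j+1}^*\le V_j^*+1$. The regret is the sum, over all $nK$ episodes, of $V_H^*(s_1)$ minus the reward collected.

### 2.2 Infinite-Horizon Setting

Each agent runs for $T$ steps from an arbitrary state, and data are pooled after every step. Let $\tau_z(s)$ be the least expected time to reach state $z$ from $s$. We assume that the diameter is at most $D\ge1$, meaning $\tau_z(s)\le D$ for all $s,z$.

**Lemma 2.1** ([23, 24]). There are $\lambda^*\in[0,1]$ and $h^*\in[0,D]^S$ such that
$$\lambda^*+h^*(s)=\max_a\mathbb E_{s,a}[R+h^*(s')].$$
Moreover, $\tau_z(s)=1+\min_a\mathbb E_{s,a}\tau_z(s')$ for $s\ne z$.

The regret is $nT\lambda^*$ minus the team's total reward.

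**Notations.** Put $\iota=\log(4SAnT)$ and $m=\lceil48\iota\rceil$. The algorithms use a sufficiently large absolute constant $c$, and $C$ denotes absolute constants that may change between lines. The *grid* consists of the multiples of $1/(nT)$, and $\lceil\cdot\rceil_*$, $\lfloor\cdot\rfloor_*$ round to it.

A *query* is a function $g(R,s')$. Its mean and variance at $x$ are $\mu_x(g)$ and $v_x(g)$. We write $Z_V$ for the query $R+V(s')$.

**Streams.** The outcomes observed at $x$, ordered by time and then by agent, are dealt in rotation into disjoint *streams*. One is the *check stream*. The others are grouped into *slots* of $m$ streams each. A *seed* $\sigma$ selects one stream in every slot of every pair.

The *level* $N(x)$ is the largest power of two not exceeding the length of the shortest stream of $x$. It is $0$ if that stream is empty. With $\hat\mu,\hat v$ the mean and variance under the empirical law of a stream's first $N(x)$ outcomes, define
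$$U^\alpha(g)=\hat\mu(g)+\alpha\hat v(g).$$
We write $U^\alpha_{z,\sigma}$ for the stream that $\sigma$ selects in slot $z$, and $U^\alpha_{x,0}$ for the check stream of $x$.

## 3 Finite-Horizon Episodic Case

**Algorithm.** A *scale* is a power of two $w\le H$, and $\ell$ is the number of scales. Each pair $x$ has one slot $(x,w)$ per scale. Set
$$\eta=\min\Big\{\frac1{216\ell H},\sqrt{\frac{SA\iota^5}{HnT}}\Big\},\qquad \alpha_w=\frac{6\eta H}{w}.$$
Given functions $V_0=0,V_1,\dots,V_j$ with $j<H$, put $j_w=w\lfloor j/w\rfloor$ and
$$g_{j,w}(R,s')=V_{j_w}(s')-V_{j_{2w}}(s')+R\,\mathbf 1\{w=1\}.$$
Summed over the scales, these queries give $Z_{V_j}$.

> **Algorithm 1.** Start with $b(x)=1$ for all $x$. Run steps 1 and 2 before the first episode, and after each episode in which a level changes.
>
> 1. Draw a new uniform seed $\sigma$ and set $V_0=0$. For $j=0,\dots,H-1$, let
> $$Q_{j+1}(x)=\sum_w\big\lceil U^{\alpha_w}_{(x,w),\sigma}(g_{j,w})\big\rceil_*+\frac{b(x)}{\eta N(x)},$$
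> with $Q_{j+1}(x)=\infty$ if $N(x)=0$. Let $V_{j+1}(s)$ be the projection of $\max_aQ_{j+1}(s,a)$ onto $[V_j(s),V_j(s)+1]$.
> 2. If $Q_{j+1}(x)<U^\eta_{x,0}(Z_{V_j})+c\iota/(\eta N(x))$ for some $j$ and some $x$ with $N(x)\ge1$, double $b(x)$ for one such $x$ and return to step 1.
> 3. Each agent begins an episode with a counter $i=H$. In state $s$, it first lowers the counter to the least $i'$ with $V_{i'}(s)=V_i(s)$. If the counter is now $j+1\ge1$, it plays a maximizer of $Q_{j+1}(s,\cdot)$ and sets the counter to $j$. Otherwise it acts arbitrarily.

**Intuition for removing the burn-in.** There are $\exp(\tilde O(SA))$ possible histories of the levels. A union bound over them is affordable if the errors of different pairs concentrate jointly. The obstacle is that each error involves a value function computed from the data of all pairs. With a random seed, we can hold out one stream in every slot at once, which restores independence.

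A slot also influences its own later queries. At scale $w$ it answers only about $H/w$ queries, and their variance is about $w$ per step along a trajectory. The two factors cancel, so every scale has the same cost.

### 3.1 Regret Bound for Every MDP

**Theorem 3.1 (Finite-Horizon Regret Bound).** For every MDP and all $n,K\ge1$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}]\le C\big(\iota^{7/2}\sqrt{HSAnT}+\iota\,nHSA\big).$$
The same bound therefore holds for the Bayesian regret under every prior.

**Proof Sketch:** The decoupling inequality gives numbers $Y_x$ with $\sum_xY_x=\tilde O(SA/\eta)$ such that the error at $x$ is a variance term plus $Y_x/N(x)$. Step 2 certifies optimism. The variance terms telescope separately at each scale and total $\tilde O(\eta H^2)$ per episode. Appendix B gives the proof.

**Remark 3.1.** Theorem 3.1 of [1] is stated without a term linear in $n$. Its proof contains the term $2H^2nSA$ and loses a factor $\sqrt n$ when absorbing it. Both of our terms are smaller, up to logarithms, than those obtained before that step.

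### 3.2 Lower Bound

**Proposition 3.2.** If $S\ge3$ and $A,H\ge2$, every algorithm has expected regret $\Omega(\min\{nT,\sqrt{HSAnT}\})$ on some MDP.

This standard bound is proved in Appendix D. It shows that Theorem 3.1 is optimal up to logarithms when $n=1$ or $K\ge nSA$.

## 4 Infinite-Horizon Case

**Algorithm.** Each pair $x$ now has one slot, also denoted $x$. The algorithm runs in phases. A phase has a maximum length $t$, a cap $B$ on values and a target gain $\lambda\in[0,1]$. Define
$$\eta(t,B)=\min\Big\{\frac1{100B},\sqrt{\frac{SA\iota^5}{Bnt}}\Big\},\qquad
\Phi(t,B)=\sqrt{BSAnt\,\iota^5}+BSA\iota^5+nBS\iota .$$

For a grid-valued $Q\in[-1,B+1]^{SA}$, let $V_Q(s)$ be the projection of $\max_aQ(s,a)$ onto $[0,B]$. Put
$$(F_\sigma Q)(x)=\Big\lceil\min\Big\{B+1,\ \min_{N'}\Big(U^\eta_{x,\sigma,N'}(Z_{V_Q})+\frac{c\iota}{\eta N'}\Big)\Big\}-\lambda\Big\rceil_* .$$
Here $N'$ ranges over the powers of two up to $N(x)$, and the extra subscript means that the first $N'$ outcomes are used. An empty minimum is $\infty$.

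By Lemma A.1, $F_\sigma$ is a monotone map of a finite lattice. Iterating it from $Q\equiv B+1$ gives its largest fixed point $Q^\sigma$ in polynomial time. Write $V^\sigma=V_{Q^\sigma}$.

> **Algorithm 2.** Draw $\psi=\lceil cSA\iota^3\rceil$ independent uniform seeds and set $t=B=\bar\lambda=1$.
>
> At the start of each phase, activate all seeds and set $y\equiv0$, $\eta=\eta(t,B)$ and $\lambda=\max\{0,\lfloor\bar\lambda-\Phi(t,B)/(nt)\rfloor_*\}$. Then repeat the following for up to $t$ time steps.
>
> 1. Compute $Q^\sigma$ for each active seed. While some active $\sigma$ and some $x$ with $N(x)\ge1$ violate
> $$U^\eta_{x,\sigma}(Z_{V^\sigma})\le U^{3\eta}_{x,0}(Z_{V^\sigma})+\frac{y(x)}{\eta N(x)},\tag{1}$$
> deactivate $\sigma$ and add $1$ to $y(x)$. Let $Q$ be the pointwise maximum of the active $Q^\sigma$.
> 2. If $\max_xQ(x)<B$, *reject* the target: set $\bar\lambda=\lambda$ and end the phase. Otherwise, if $\max_aQ(s,a)<0$ for some $s$, double $B$ and end the phase.
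> 3. Assign actions to the agents in order. A pair with $\nu$ earlier visits is *full* once $\max\{1,\nu\}$ agents have been assigned to it in this step. Each agent takes the action of largest $Q$ that is not full at its state, or any action if all are full.
>
> If the phase completes all $t$ steps, double $t$. If no seed remains active or $B$ exceeds $2nT$, act arbitrarily from then on.

**From One Agent to Many.** Within a phase, $Q$ only decreases. All its updates together therefore cost each agent $O(BS)$. Step 3 keeps the team from crowding onto a poorly sampled action, and monotonicity bounds the cost of this diversion by $\tilde O(BS)$ per agent.

### 4.1 Regret Bound for Every MDP

**Theorem 4.1 (Infinite-Horizon Regret Bound).** For every MDP of diameter at most $D$ and all $n,T\ge1$, Algorithm 2 satisfies
$$\mathrm{Regret}\le C\big(\iota^3\sqrt{DSAnT}+\iota^2nDS\big)$$
with probability $1-O(1/(nT))$, and hence in expectation. The algorithm does not use $D$.

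The bound also holds without the diameter assumption if the optimality equation has a solution $h^*\in[0,D]^S$ for a known integer $D$. In that case, fix $B=D$ and treat both exits in step 2 as rejections.

**Proof Sketch:** The data at $x$ affect $V^\sigma$ only through the number $Q^\sigma(x)$, so the decoupling inequality applies. It shows that some seed always passes (1). The surviving seeds satisfy an approximate Bellman inequality in the true MDP, so a phase falls short of its target by $O(\Phi(t,B))$. Appendix C gives the proof.

### 4.2 Lower Bound

**Theorem 4.2.** Let $A\ge2$ and $\min\{S,D\}\ge C\log(2nS)$. Every algorithm has expected regret
$$\Omega\Big(\min\Big\{nT,\ \sqrt{DSAnT}+\frac{nS\min\{S,D\}}{\log(2nS)}\Big\}\Big)$$
on some MDP with at most $S$ states, $A$ actions, diameter at most $D$ and known rewards.

For $S\ge D\ge C\log(2nS)$, the minimax regret is thus
$$\tilde\Theta\big(\min\{nT,\ \sqrt{DSAnT}+nDS\}\big).$$
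If also $T\ge DS$, the rate $\tilde O(DS\sqrt{AnT})$ of [1] is attainable only for $n=\tilde O(AT)$. Theorem 4.1 attains it throughout that range.

## 5 Conclusion

Random selection among logarithmically many data streams removes the burn-in from both concurrent settings. We do not claim that the episodic term $nHSA$ or our logarithmic factors are optimal. The exact cost of concurrency when $S<D$ also remains undetermined here.

# Supplementary Material

## A Useful Lemmas

We regard the streams as independent infinite i.i.d. sequences, drawn in advance and read as visits occur. This does not change the law of the interaction.

### A.1 Concentration

The *deviation* of the first $N$ outcomes of a stream on a query $g$, with parameter $\alpha$, is
$$d=N\big(|\hat\mu-\mu|+\alpha|\hat v-v|-\alpha v/2\big)_+ .$$
Directly from this definition,
$$\mu+\tfrac12\alpha v-\tfrac dN\le U^\alpha\le\mu+\tfrac32\alpha v+\tfrac dN,\qquad
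\mu+\tfrac32\alpha v-\tfrac{3d}N\le U^{3\alpha}\le\mu+\tfrac92\alpha v+\tfrac{3d}N.\tag{2}$$

**Lemma A.1.**

(a) If a fixed query takes values in an interval of length $1/\alpha$, then $\mathbb Ee^{\alpha d/18}\le5$.

(b) Under any law, $\mathbb Eg+\alpha\operatorname{Var}g$ is nondecreasing in $g$ among queries with values in a fixed interval of length $1/(2\alpha)$.

*Proof.* (a) We have $\hat v=\frac1N\sum_i(g_i-\mu)^2-(\hat\mu-\mu)^2$ and $\alpha|\hat\mu-\mu|\le1$. Hence $N(|\hat\mu-\mu|+\alpha|\hat v-v|)$ is at most the largest of the four sums $\sum_iX_i$ with
$$X_i=\pm2(g_i-\mu)\pm\alpha\big((g_i-\mu)^2-v\big).$$
These variables are centered, bounded by $3/\alpha$, and have variance at most $9v$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E\exp(\frac\alpha{18}(X_i-\alpha v/2))\le1$. Add the four resulting bounds, and add $1$ for the positive part.

(b) The derivative in a direction $u\ge0$ is $\mathbb E[u(1+2\alpha(g-\mathbb Eg))]\ge0$. ∎

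**Lemma A.2 (Freedman).** Let $X_i$ be martingale differences with $|\eta X_i|\le1$ and conditional variances $v_i$. With probability at least $1-e^{-u}$, for all $j$, $\sum_{i\le j}X_i\le\eta\sum_{i\le j}v_i+u/\eta$.

*Proof.* Apply the maximal inequality to the supermartingale $\exp\sum_{i\le j}(\eta X_i-\eta^2v_i)$. ∎

### A.2 Decoupling

Put $q=e^{-6\iota}$, so that $m\ge8\log(1/q)\ge8$.

**Lemma A.3.** Let $E\subseteq[m]^k$ have density $\beta\ge q$, and let $\omega$ be uniform on $[m]^k$. With probability at least $1/(4e)$, the density of $E$ within $\{\sigma:\sigma_i\ne\omega_i\text{ for all }i\}$ is at least $q/2$.

*Proof.* For $f:[m]\to[0,\infty)$, let $\mathsf Tf(i)$ be the average of $f$ over $[m]\setminus\{i\}$. Put $p=1+4/m$ and use norms for the uniform probability measure. Suppose $\mathbb Ef=1$, so that $f\le m$. The second derivative of $u^p$ is at least $4/m^2$ on $(0,m]$. Therefore
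$$\|\mathsf Tf\|_2^2=1+\frac{\operatorname{Var}f}{(m-1)^2}\le1+\frac{2\operatorname{Var}f}{m^2}\le\mathbb Ef^p\le\|f\|_p^2 .$$
Apply this one coordinate at a time, using Minkowski's inequality to exchange the $L^2$ and $L^p$ norms. This gives $\|\mathsf T^{\otimes k}f\|_2\le\|f\|_p$ for nonnegative $f$.

The density in question is $\mathsf T^{\otimes k}\mathbf 1_E(\omega)$. Its mean is $\beta$, and its second moment is at most $\beta^{2/p}\le\beta^{2-8/m}\le e\beta^2$. The Paley–Zygmund inequality finishes the proof. ∎

The *upper quantile* of a function $W$ of the seed is the largest $y$ such that $W(\sigma)\ge y$ for at least a fraction $q$ of all seeds. Less than a fraction $q$ of the seeds exceed it.

**Lemma A.4 (Decoupling).** Let $\xi_{z,i}$, for $z\in\mathcal Z$ and $i\in[m]$, be independent. For each $z$ and $\sigma\in[m]^{\mathcal Z}$, let $W_z(\sigma)\ge0$ be a function of $(\xi_{z',\sigma(z')})_{z'\in\mathcal Z}$ such that
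$$\mathbb E\big[e^{W_z(\sigma)}\,\big|\,(\xi_{z',\sigma(z')})_{z'\ne z}\big]\le\Gamma .$$
Let $\overline W_z$ be the upper quantile of $W_z$. With probability at least $1-e^{-u}$,
$$\sum_z\overline W_z\le|\mathcal Z|\log(2/q)+4em\big(|\mathcal Z|\log\Gamma+u\big).$$

*Proof.* For $\omega\in[m]^{\mathcal Z}$, let $G_z(\omega)\ge1$ be the average of $e^{W_z(\sigma)}$ over the seeds with
$$\sigma(z)=\omega(z),\qquad\sigma(z')\ne\omega(z')\ \text{ for all }z'\ne z .$$
Fix $\omega$ and condition on every $\xi_{z',i}$ with $i\ne\omega(z')$. Then $G_z(\omega)$ depends only on $\xi_{z,\omega(z)}$. The $G_z(\omega)$ are therefore conditionally independent, each with mean at most $\Gamma$. Averaging over uniform $\omega$ and applying Jensen's inequality,
$$\mathbb E\exp\Big(\sum_z\mathbb E_\omega\log G_z(\omega)\Big)\le\mathbb E_\omega\mathbb E\prod_zG_z(\omega)\le\Gamma^{|\mathcal Z|}.\tag{3}$$

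Now fix all the $\xi$ and one $z$. The set $\{W_z\ge\overline W_z\}$ has density at least $q$, and so does its section at some value $\sigma(z)=i$. With probability $1/m$ we have $\omega(z)=i$. Lemma A.3, applied to the other coordinates, then shows that $G_z(\omega)\ge(q/2)e^{\overline W_z}$ with probability at least $1/(4em)$. Since $\log G_z\ge0$ always,
$$\mathbb E_\omega\log G_z(\omega)\ge\frac{\overline W_z-\log(2/q)}{4em}.$$
Apply Markov's inequality to (3). ∎

### A.3 A Bound Valid Along Every Run

A *configuration* $\theta$ is the vector of levels, together with the vector $b$ in Algorithm 1. It has at most $2SA$ coordinates, each taking $O(\iota)$ values (see B.2 for $b$). Coordinates only increase, so the configurations of a run lie on a maximal chain of the product order. Each maximal chain has $O(SA\iota)$ elements, and there are $\exp(O(SA\iota^2))$ such chains.

Consider a planner that reads only $\theta$ and the streams selected by $\sigma$. It produces queries for each slot $z$, with a parameter $\alpha_z\ge\eta$. It also produces at most $T$ check queries for each pair, with parameter $\eta$. Assume:

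- **(P1)** The queries for $z$ belong to a set of at most $\exp(C\iota\alpha_z/\eta)$ candidates, determined by $\theta$ and the streams selected in the *other* slots.
- **(P2)** All candidates and check queries meet the range condition of Lemma A.1(a).

Let $d_z(\sigma,\theta)$ be the largest deviation of the selected stream on the queries for $z$, at the level specified by $\theta$. Deviations at level $0$ are zero. Let $Y_z(\theta)$ be the upper quantile of $d_z(\cdot,\theta)$. Call $\sigma$ *typical at* $\theta$ if $d_z(\sigma,\theta)\le Y_z(\theta)$ for every slot. At most a fraction $q|\mathcal Z|$ of the seeds are atypical, where $|\mathcal Z|\le CSA\iota$ is the number of slots.

Take a list of $\psi$ seeds independent of the streams. Let $Y_{x,0}(\theta)$ be the largest deviation of the check stream of $x$ on their check queries. For a maximal chain $\mathcal C$, put
$$Y_x=\max_{\theta\in\mathcal C}Y_{x,0}(\theta)+\sum_{z\text{ slot of }x}\max_{\theta\in\mathcal C}Y_z(\theta).$$

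**Lemma A.5.** With probability at least $1-2e^{-4\iota}$, every maximal chain satisfies
$$\sum_xY_x\le CSA(\iota^3+\log\psi)/\eta.$$

*Proof.* Fix $\mathcal C$ and put $W_z(\sigma)=\frac\eta{18}\max_{\theta\in\mathcal C}d_z(\sigma,\theta)$. Condition on the streams selected in the other slots. Jensen's inequality, (P1) and Lemma A.1 give
$$\mathbb Ee^{W_z(\sigma)}\le\big(5|\mathcal C|e^{C\iota\alpha_z/\eta}\big)^{\eta/\alpha_z}\le e^{C'\iota}.$$
Also $\overline W_z\ge\frac\eta{18}\max_\theta Y_z(\theta)$. Lemma A.4 with $u=CSA\iota^2$ bounds the slot terms by $CSA\iota^3/\eta$, except with probability $e^{-u}$.

Next condition on the seeds and on all streams other than the check streams. The variables $\exp(\frac\eta{18}\max_\theta Y_{x,0}(\theta))$ are then independent, with means at most $5T\psi|\mathcal C|$. Markov's inequality for their product bounds the check terms, again except with probability $e^{-u}$. Take a union bound over the chains. ∎

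## B Proof of Finite-Horizon Case

### B.1 Regret in One Episode

For a plan $(V,Q)$ from step 1, write $Z_j=Z_{V_j}$ and
$$\Lambda_j(x)=\sum_w\frac Hw\,v_x(g_{j,w}).$$
For $x=(s,a)$, let $e(x)$ be the least nonnegative number such that, for all $j<H$,
$$V_{j+1}(s)\ge\mu_x(Z_j)-e(x),\qquad\min\{H,Q_{j+1}(x)\}\le\mu_x(Z_j)+9\eta\Lambda_j(x)+e(x).\tag{4}$$
It is determined by the plan and the true MDP, and $e(x)\le H$.

**Lemma B.1.** For any fixed plan and initial state, an episode that follows step 3 satisfies
$$V_H(s_1)-\mathbb E\sum_{i=1}^HR_i\le C\eta\ell H^2+C\,\mathbb E\min\Big\{H,\sum_{i=1}^He(x_i)\Big\}.$$

*Proof.* Stop the episode when the counter reaches $0$, or just after the running sum of $e$ reaches $H$. All sums below run over the stopped episode. Let $E=\sum e(x_i)$, which is at most twice the minimum in the statement. Let $\Sigma=\mathbb E\sum\Lambda_j(x_i)$, where $j+1$ is the counter when action $i$ is chosen.

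At such a step $V_{j+1}(s)>V_j(s)$, so $V_{j+1}(s)\le\min\{H,Q_{j+1}(x)\}$. Hence
$$V_{j+1}(s)\le\mu_x(Z_j)+9\eta\Lambda_j(x)+e(x).\tag{5}$$
Lowering the counter does not change the current value, and the value on stopping is at most $E$. Telescoping (5) gives
$$V_H(s_1)\le\mathbb E\sum R_i+9\eta\Sigma+2\,\mathbb EE.\tag{6}$$

To bound $\Sigma$, fix a power of two $w\le2H$ and put $G_{j,w}=V_j-V_{j_w}\in[0,w]^S$. The first inequality in (4) gives
$$V_{j_w}(s)\ge V_{j_w+1}(s)-1\ge\mu_x(Z_{j_w})-e(x)-1 .$$
Subtract this from (5). The number $G=V_{j+1}(s)-V_{j_w}(s)\in[0,w]$ then satisfies $G\le\mu_x(G_{j,w})+\zeta$, where $\zeta=1+9\eta\Lambda_j(x)+2e(x)$. Consequently
$$v_x(G_{j,w})\le\mathbb E_x\big[G_{j,w}(s')^2\big]-G^2+2w\zeta .$$

If the next step has the same index $j_w$, its value of $G$ equals $G_{j,w}(s')$. The squares therefore cancel in expectation, except for one term of size at most $w^2$ for each value of $j_w$. There are at most $\lceil H/w\rceil$ such values, so
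$$\mathbb E\sum v_x(G_{j,w})\le w\,(5H+18\eta\Sigma+4\,\mathbb EE).$$

For $w\ge2$ we have $g_{j,w}=G_{j,2w}-G_{j,w}$, while $v_x(g_{j,1})\le1$. Summing over the scales gives
$$\Sigma\le6\ell H\,(5H+18\eta\Sigma+4\,\mathbb EE).$$
Since $\eta\le1/(216\ell H)$, it follows that $9\eta\Sigma\le540\eta\ell H^2+2\,\mathbb EE$. Substitute this in (6), and note that rewards after stopping are nonnegative. ∎

### B.2 Proof of Theorem 3.1

**The good event.** The test in step 2 passes at $x$ once $b(x)\ge nT+c\iota$, because $U^\eta_{x,0}\le2H$. So $b(x)$ takes $O(\iota)$ values, and $O(SA\iota)$ plans are computed.

The query $g_{j,w}$ lies in $[0,2w]$ and depends on $j$ only through $\lfloor j/w\rfloor$. Slot $(x,w)$ therefore affects a plan only through at most $2H/w$ grid numbers in $[0,4w]$. Running step 1 with every possible list of these numbers produces $\exp(O(\iota H/w))$ candidate queries, without reading that slot. Thus (P1) and (P2) hold, with check queries $Z_j$.

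Draw the list of seeds in advance. Except with probability $O(1/(nT))$, all of the following hold.

1. The run lies on a chain with $\sum_xY_x\le CSA\iota^3/\eta$, by Lemma A.5.
2. Each seed is typical at the configuration where it is used. Indeed, it is independent of the streams and of that configuration, so a union bound over the plans applies.
3. At every positive level $N$, for all $x$ and $j<H$, we have $U^\eta_{x,0}(Z_{V_j^*})+c\iota/(\eta N)\ge\mu_x(Z_{V_j^*})$. This follows from (2) and Lemma A.1(a).

The next two steps assume this event.

**Optimism.** Suppose an accepted plan has $V_j\ge V_j^*$. Step 2, Lemma A.1(b) and property 3 give $Q_{j+1}(x)\ge\mu_x(Z_{V_j^*})$. Hence $V_{j+1}\ge\min\{V_j^*+1,V_{j+1}^*\}=V_{j+1}^*$. By induction, $V_H\ge V_H^*$.

**Size of the errors.** Let $N=N(x)\ge1$. Cauchy–Schwarz and $\sum_ww\le2H$ give $v_x(Z_j)\le2\Lambda_j(x)$. By (2), every plan satisfies
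$$U^\eta_{x,0}(Z_j)\le\mu_x(Z_j)+3\eta\Lambda_j(x)+Y_x/N$$
and
$$3\eta\Lambda_j(x)+\frac{b(x)/\eta-Y_x}N\le Q_{j+1}(x)-\mu_x(Z_j)\le9\eta\Lambda_j(x)+\frac{b(x)/\eta+Y_x+\ell}N .$$
So $b(x)$ is never doubled once it reaches $c\iota+2\eta Y_x$.

The lower bound also yields $V_{j+1}(s)\ge\mu_x(Z_j)-Y_x/N$ by induction on $j$. Here we use $V_{j+1}(s)\ge\min\{V_j(s)+1,Q_{j+1}(x)\}$, together with $Z_0\le1$ and $Z_j\le Z_{j-1}+1$. When $N(x)=0$, we have $e(x)\le H\le1/\eta$. In all cases,
$$e(x)\le\frac{C(\iota/\eta+Y_x)}{\max\{1,N(x)\}}.\tag{7}$$

**Summation.** Apply Lemma B.1 to each agent and episode, conditionally on the past only. Bound the resulting minima pathwise on the good event; its complement contributes $O(1)$.

Some level changes in at most $CSA\iota$ episodes, and each contributes at most $nH$ to the sum of the minima. Each pair has $O(\iota^2)$ streams. In the remaining episodes, it therefore receives $O(\iota^2\max\{1,N\})$ visits at each of its $O(\iota)$ levels $N$. By (7), these episodes contribute $CSA\iota^6/\eta$. Thus
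$$\mathbb E[\mathrm{Regret}]\le C\big(\eta\iota HnT+SA\iota^6/\eta+\iota nHSA\big)\le C\big(\iota^{7/2}\sqrt{HSAnT}+\iota^7HSA+\iota nHSA\big).$$
Finally, regret is at most $nT$, and $\min\{nT,\iota^7HSA\}\le\iota^{7/2}\sqrt{HSAnT}$. ∎

## C Proof of Infinite-Horizon Case

We may assume $D\le nT$, since otherwise Theorem 4.1 is trivial. There are at most $e^{3\iota}$ possible triples $(t,B,\lambda)$. The events in C.1 and C.2 fail with probability $O(e^{-4\iota})$ for each triple, and we work on their intersection.

### C.1 Some Seed Always Remains Active

Fix $x$ and a grid value $u\in[-1,B+1]$. Let $Q^u$ be the largest fixed point of the map obtained from $F_\sigma$ by replacing its $x$ coordinate with the constant $u$. It does not depend on the streams of $x$.

For $u=Q^\sigma(x)$ we claim that $Q^u=Q^\sigma$. First, $Q^\sigma$ is a fixed point of the modified map, so $Q^u\ge Q^\sigma$. Monotonicity then gives $F_\sigma Q^u\ge Q^u$. Iterating $F_\sigma$ upward from $Q^u$ reaches a fixed point, so $Q^u\le Q^\sigma$.

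The query $Z_{V^\sigma}$ therefore has $e^{O(\iota)}$ candidates. Lemma A.5 applies with $\alpha_z=\eta$, using this query also as the check query.

Fix the streams and a chain. A uniform seed is typical along the whole chain with probability at least $7/8$. So at least half of the $\psi$ seeds are typical along it, except with probability $2^{-\psi/2}$. For large $c$, a union bound covers all chains.

By (2), such a seed satisfies (1) at $x$ whenever $y(x)\ge4\eta Y_x$. Each deactivation increases some $y(x)$ by $1$. The number of these seeds deactivated in a phase is therefore at most
$$\sum_x(1+4\eta Y_x)\le CSA(\iota^3+\log\psi)<\psi/2 .$$
Hence some seed remains active. Also $\sum_xy(x)\le\psi$.

### C.2 The Exits Are Correct

Let $f_0=(B+h^*-\max h^*)_+$, and let $f_z=(B-\tau_z)_+$ for each state $z$. Apply Lemma A.1(a) to these $S+1$ fixed functions, over all streams and levels. Together with (2) and monotonicity, this gives, for each of them,
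$$V_Q\ge f\ \Longrightarrow\ (F_\sigma Q)(x)\ge\mu_x(Z_f)-\lambda\quad\text{for all }x,\sigma.\tag{8}$$

Suppose $\lambda\le\lambda^*$. By (8) and Lemma 2.1, every iterate of $F_\sigma$ from $Q\equiv B+1$ satisfies
$$\max_aQ(s,a)\ge B+h^*(s)-\max h^*.\tag{9}$$
Taking $s$ to maximize $h^*$ shows that the target is not rejected. So $\bar\lambda\ge\lambda^*$ throughout.

Suppose instead that $B\ge D$ and $V^\sigma(z)=B$ for some $z$. All iterates dominate $Q^\sigma$, so they also have value $B$ at $z$. By (8) and the equation for $\tau_z$, they satisfy $\max_aQ(s,a)\ge B-\tau_z(s)\ge0$. So $B$ is doubled only when $B<D$, and always $B\le2D$.

In the variant with known span, (9) with $B=D$ shows that neither exit occurs when $\lambda\le\lambda^*$. The rest of the proof does not use the diameter.

### C.3 Regret in One Phase

**Lemma C.1.** Outside an additional event of probability $O(1/(nT))$, every phase satisfies
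$$\sum(\lambda-R)\le C\Phi(t,B),\qquad\sum(R-\lambda^*)\le C\Phi(t,D),$$
where the sums run over all agents and steps of the phase.

*Proof.* Let $V=V_Q$, which is the maximum of the active $V^\sigma$. Levels increase and the active set shrinks, so $Q$ and $V$ are nonincreasing within the phase.

**A Bellman inequality.** For each $x$, choose an active seed that attains $Q(x)$. Apply its fixed-point equation, then (1) and (2). Then replace $V^\sigma$ by $V$ using Lemma A.1(b). This gives
$$Q(x)\le\mu_x(Z_V)-\lambda+\tfrac92\eta v_x(Z_V)+\epsilon(x),\qquad
\epsilon(x)=\frac{C\big((\iota+y(x))/\eta+Y_x\big)}{\max\{1,N(x)\}} .$$
The case $N(x)=0$ holds because $B+2\le1/\eta$. While the phase runs, $V(s)\le\max_aQ(s,a)$. An agent that plays $x=(s,a)$ therefore has
$$V(s)\le\mu_x(Z_V)-\lambda+\tfrac92\eta v_x(Z_V)+e.\tag{10}$$
Here $e=\epsilon(x)+\max_{a'}Q(s,a')-Q(x)$ if some action was not full, and $e=B+1$ otherwise.

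**Summing the errors.** Put $\kappa=1+\log_2(nT)$. Whenever a pair becomes full, its count doubles or leaves zero, so it is full in at most $\kappa$ steps.

A pair with $\nu$ earlier visits receives $k\le\max\{1,\nu\}$ agents while it is not full. Since $u\le\log_2(1+u)$ on $[0,1]$, the ratios $k/\max\{1,\nu\}$ sum over time to at most $\kappa$. Also $\max\{1,\nu\}\le2(m+1)\max\{1,N(x)\}$. By C.1, the terms $\epsilon(x)$ total at most $CSA\iota^5/\eta$.

Now fix an agent, a state $s$ and a threshold $u\in[-1,B+1]$. Consider the steps at which the agent is at $s$ and receives an action $a$ with
$$Q(s,a)\le u<\max_{a'}Q(s,a').$$
At the last of these steps, some $a'$ has $Q(s,a')>u$. By monotonicity this also held at the earlier ones, so $(s,a')$ was full at each of them. There are thus at most $\kappa$ such steps. The agent also finds all actions at $s$ full at most $\kappa$ times. Integrating over $u$ and summing over states and agents,
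$$\sum e\le CSA\iota^5/\eta+CnBS\iota.\tag{11}$$

**Telescoping.** Let $f(u)=u+9\eta u^2$, whose slope on $[-1,B+1]$ lies in $[\frac12,\frac32]$. For one step of one agent, let $X=R-\lambda+V(s')$, with conditional variance $v$. Conditionally on the past, $\mathbb Ef(X)=f(\mathbb EX)+9\eta v$ and $\operatorname{Var}f(X)\le\frac94v$. So (10) implies
$$f(V(s))\le\mathbb Ef(X)-\eta\operatorname{Var}f(X)+\tfrac32e .$$
Apply Lemma A.2 with $u=2\iota$ to the differences $\mathbb Ef(X)-f(X)$. Use also $f(X)\le f(V(s'))+R-\lambda+27\eta B$. We obtain
$$\sum(\lambda-R)\le\sum\big[f(V(s'))-f(V(s))\big]+27\eta Bnt+\tfrac32\sum e+2\iota/\eta .$$
For each agent, the first sum telescopes except for the changes in $V$. Each coordinate of $f(V)$ decreases by at most $f(B)$ in total, so that sum is at most $(S+1)f(B)$ per agent. With (11), this proves the first claim.

For the second, take $\eta'=\eta(t,D)$, $f(u)=u-9\eta'u^2$ and $X=R-\lambda^*+h^*(s')$. Lemma 2.1 gives $\mathbb EX\le h^*(s)$, and hence $\mathbb Ef(X)+\eta'\operatorname{Var}f(X)\le f(h^*(s))$. Lemma A.2 and telescoping give
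$$\sum(R-\lambda^*)\le nD+27\eta'Dnt+2\iota/\eta' .$$
Take a union bound over the at most $T$ nonempty phases. ∎

### C.4 Proof of Theorem 4.1

In every phase, $\lambda^*\le\bar\lambda\le\lambda+2\Phi(t,B)/(nt)$. By Lemma C.1, its regret is at most $C\Phi(t,B)$.

Whenever the current maximum length is $t$,
$$nt(\bar\lambda-\lambda^*)\le C\Phi(t,D).\tag{12}$$
For $t=1$ this follows from $\Phi\ge n$. For $t>1$, add the two inequalities of Lemma C.1 for the completed phase of length $t/2$, and use that $\bar\lambda$ never increases.

A rejected target exceeds $\lambda^*\ge0$, so each rejection lowers $\bar\lambda$ by at least $\Phi(t,B)/(nt)$. By (12), all rejected phases with a given $t$ together cost $C\Phi(t,D)$. The same bound covers the one phase with that $t$ that is completed or cut off at time $T$. The phases that double $B$ cost at most $C\sum_B\Phi(T,B)\le C\Phi(T,D)$.

Summing over the powers of two $t\le T$,
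$$\mathrm{Regret}\le C\big(\iota^{5/2}\sqrt{DSAnT}+\iota^6DSA+\iota^2nDS\big).$$
Finally, regret is at most $nT$, and $\min\{nT,\iota^6DSA\}\le\iota^3\sqrt{DSAnT}$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 3.2

Start uniformly in one of $k=S-2$ states. The first action leads to an absorbing state of reward $1$ with probability $\frac12$, and otherwise to an absorbing state of reward $0$. In each initial state, one uniformly random action instead succeeds with probability $\frac12+\epsilon$, where $\epsilon=\frac18\min\{1,\sqrt{kA/(nK)}\}$.

Fix an initial state $s$, and compare with the model that has no special action at $s$. Averaged over that action, the KL divergence from this model's history law to the true one is at most $4\epsilon^2nK/(kA)$. By Pinsker's inequality, an episode starting at $s$ picks the special action with probability at most $1/A+\sqrt2/8\le3/4$. The expected regret is therefore at least $nK\epsilon(H-1)/4$. ∎

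### D.2 Proof of Theorem 4.2

It suffices to prove the two terms separately.

**The statistical term.** We adapt the construction of [8]. Take a complete binary tree of depth $j$ with $k=2^j\in(S/4,S/2]$ leaves, and one further state $g$. Agents start at the root, and actions at internal nodes choose a child. Put $p=4/D$. At a leaf, every action moves to $g$ with probability $p$ and otherwise stays. From $g$, every action moves to the root with probability $p$ and otherwise stays. The reward is $1$ at $g$ and $0$ elsewhere.

The hypotheses give $p\le1/4$, $pj\le1$ and $kA\ge32$. The diameter is at most $2j+2/p\le D$. Every action satisfies the optimality equation with gain $\lambda_0=1/(2+pj)\ge1/3$. The bias $h_0$ equals $i\lambda_0$ at depth $i$ and $(j+1/p)\lambda_0$ at $g$.

Choose a leaf-action pair whose number of visits $\nu$ has mean at most $nT/(kA)$. Raise its transition probability to $p(1+\epsilon)$, where $\epsilon=\frac1{32}\min\{1,\sqrt{kA/(pnT)}\}$. The KL divergence from the original history law to the new one is at most $2p\epsilon^2nT/(kA)$. Pinsker's inequality gives $\mathbb E\nu\le nT/16$ in the new model.

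Telescoping $h_0$ bounds the expected reward there by $nT\lambda_0+\epsilon\lambda_0\mathbb E\nu$. The new optimal gain is at least $1/(1+pj+\frac1{1+\epsilon})\ge\lambda_0+\epsilon\lambda_0/8$. The expected regret is therefore at least $\epsilon\lambda_0nT/16=\Omega(\min\{nT,\sqrt{DSAnT}\})$.

**The term linear in $n$.** We arrange combination locks, as used in [25, 26], in a cycle. Let $L=\lfloor\min\{S,D\}/4\rfloor$ and $k=\lfloor S/(4L)\rfloor$. Each of $k$ locks has $L$ consecutive states, each with an independent uniform correct action in $\{1,2\}$.

A wrong action enters a parallel corridor, which reaches the next lock exactly $L$ steps after the current lock was entered. Completing any lock leads to a hub. At the hub, one action stays with reward $1$, and the others enter a binary tree leading to the lock entrances. All other rewards are $0$. There are $2kL\le S$ states, the diameter is at most $3L+\log_2k+2\le D$, and $\lambda^*=1$.

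Start all agents at the first entrance. Until someone reaches the hub, they traverse the locks in step. Call a lock state *exposed* once someone has acted there. To expose $b\ge1$ new states in one pass, some agent must guess $b-1$ unexposed actions in a row. Given the past, this has probability at most $n2^{1-b}$, a bound that is trivial for $b=0$.

Summing over the ways to divide $L$ among $r$ passes, a given lock is fully exposed in those passes with probability at most $(2n(L+1))^r2^{-L}$. Take
$$r=\Big\lfloor\frac L{2\log_2(2n(L+1))}\Big\rfloor=\Omega\Big(\frac L{\log(2nS)}\Big).$$
With probability at least $1-k2^{-L/2}\ge\frac12$, no reward is earned in the first $rkL$ steps. Since $kL\ge S/8$, the expected regret is at least $\frac n2\min\{T,rS/8\}$ for some choice of the correct actions. ∎
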